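# A time-averaged VC bound for a learning system with forgetting in a changing environment

Claude

*Autonomous unpublished manuscript*

**Abstract** Forgetting is meant for changing environments, but the usual generalization bounds for it either assume that nothing changes or add a penalty for the change. We study the system that minimizes the empirical risk with weights $(1-\alpha)^i$ over a class of binary functions of VC dimension $h$. The samples are independent, the rule generating the labels may change arbitrarily at every step, and the input distribution moves by at most $\Delta\le 1/h$ per step in total variation. We prove that the actual risk of the system, averaged over time with the same weights, exceeds its current empirical risk by $O(\sqrt{h\alpha}+\sqrt{h\Delta\log(e/(h\Delta))})$ in expectation, and we give a confidence bound. No term accounts for the change of the labels. The order is optimal when $\Delta=0$. For the worst class it is also optimal, including the logarithm, when $h\ge\max\{4,\log(e/(h\Delta))\}$. The bound justifies a criterion for choosing the forgetting rate over an observed period from training errors.

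## 1 Introduction

A learning system in a changing environment has to decide how fast to forget. Akaho [1] considered the system that gives the weight $(1-\alpha)^i$ to a sample of age $i$. Using a normal approximation, he derived a generalization error of order $\sqrt{h\alpha}$, and he proposed to choose $\alpha$ by minimizing the sum of this term and the empirical risk. His samples were identically distributed. The proposal therefore rests on the view that a change of the environment shows up only as a larger empirical risk, and he left its explicit treatment open.

Later work on drift bounds the risk at a single time and adds a term for the change [2, 3, 4, 5, 6]. If the joint distribution of input and label moves by $\Delta$ per step, this approach gives $O(\sqrt{h\alpha}+\Delta/\alpha)$ for exponential weights. That bound is never below the order $(h\Delta)^{1/3}$, and it is vacuous for $\alpha\le\Delta$. Recent refinements replace the drift term by the movement of the best predictor [7, 8].

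Arbitrary labels have been studied in online learning, with algorithms designed for the purpose. Aggregation over a cover of the class handles one input distribution [9] or several [10]. Randomized algorithms that call an empirical risk minimizer are given in [11, 12]. In particular, Buzaglo and Hazan [12] add Gaussian noise and obtain regret $O(\sqrt{hT}\log^{5/2}T)$ in $T$ steps for a fixed input distribution. These works allow the labels to react to past samples, which we do not. The unmodified minimizer is analyzed in [13], for smooth inputs and a fixed, correctly specified target.

In this paper we show that Akaho's view is correct for independent samples, once the actual risk is averaged over time.

1. If the input distribution is fixed, the order $\sqrt{h\alpha}$ holds however the labels change. No perturbation, noise condition or logarithmic factor is needed.
2. If the input distribution moves by $\Delta$ per step, the additional cost is $O(\sqrt{h\Delta\log(e/(h\Delta))})$, whatever $\alpha$ is. This is sharp unless $h$ is very small.

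## 2 Generalization problem in a changing environment

A network with parameter $w$ computes $f(x,w)\in\{0,1\}$. To avoid questions of measurability, the class of networks is countable. Its VC dimension, the largest number of inputs on which it realizes all dichotomies, is at most $h$, where $h\ge1$.

**Definition 1** *An **environment with input drift $\Delta$** is a sequence of distributions $P_t(x,y)$, $t\in\mathbb Z$, $y\in\{0,1\}$, whose input marginals $\mu_t$ satisfy $\sup_A|\mu_t(A)-\mu_{t-1}(A)|\le\Delta$. The samples $(x_t,y_t)\sim P_t$ are independent.*

Nothing is assumed about $P_t(y\mid x)$. Write
$$\ell_t(w)=(y_t-f(x_t,w))^2,\qquad R_t(w)=E\,\ell_t(w),\qquad \beta=1-\alpha\in(0,1).$$

**Definition 2** *At time $t$ the system holds a minimizer $w_t$ of $L_t=\sum_{i\ge0}\beta^i\ell_{t-i}$. Its **weighted empirical risk** and its **running risk** are*
$$\hat R_t=\alpha L_t(w_t),\qquad \bar R_t=\alpha\sum_{i\ge0}\beta^iR_{t-i}(w_{t-i}).\tag{1}$$

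We assume that minimizers exist. Ties may be broken by any measurable rule that uses the samples up to time $t$.

The running risk is the error rate that the system has delivered on fresh test samples, each network being tested in the environment of its own time. We call $\bar R_t-\hat R_t$ the generalization error. Some averaging is necessary: if all labels are reversed at time $t$, then $R_t(w_t)$ can be $1$ while $\hat R_t=\alpha$. Uniform convergence does not directly control $\bar R_t$, because the network in (1) changes from term to term.

We also use
$$\psi(z)=\sqrt{z\log(e/z)}\quad(0<z\le1),\qquad \psi(0)=0,\qquad \psi(z)=1\quad(z>1),$$
and the largest change of risk in one step,
$$D=\sup_{t,w}|R_{t+1}(w)-R_t(w)|.$$
The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

## 3 Main result

**Theorem 1** *Consider a class of VC dimension at most $h$ and any environment with input drift $\Delta$. For each $t$, $\alpha$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
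$$\bar R_t\le\hat R_t+C\left\{\sqrt{h\alpha\log(e/\delta)}+\psi(h\Delta)\right\}.\tag{2}$$
*In particular, $E(\bar R_t-\hat R_t)\le C\{\sqrt{h\alpha}+\psi(h\Delta)\}$. In the other direction, with probability at least $1-\delta$,*
$$\hat R_t\le\bar R_t+D+2\sqrt{\alpha\log(e/\delta)}.\tag{3}$$

If the joint distribution moves by at most $\Delta$ per step, then $D\le\Delta$. The training error then estimates the running risk from both sides whenever $h\alpha$ and $h\Delta$ are small. This holds even if $\Delta/\alpha$ is large, so that the environment changes completely many times within the memory of the system.

If each $w_s$ is tested on $P_{s+1}$ instead of $P_s$, the bound (2) increases by $D$. Neither this $D$ nor the one in (3) can be dropped. With two constant networks and alternating labels, $\bar R_t=0$, $\hat R_t$ is near $1/2$, and the risk at the next step is $1$.

**Theorem 2** *(a) For every class of VC dimension $h$ there is a stationary environment in which, for all $\alpha$,*
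$$E(\bar R_t-\hat R_t)\ge\tfrac18\min\{1,\sqrt{h\alpha}\}.$$

*(b) For every $h\ge4$, $\alpha$ and $\Delta$, there are a class of VC dimension at most $h$ and an environment with input drift $\Delta$ such that, for every $t$ and every rule for ties,*
$$E(\bar R_t-\hat R_t)\ge c_0\min\left\{1,\ \sqrt{h\alpha}+\min\{\psi(h\Delta),\,h\sqrt\Delta\}\right\}.$$
*In this environment $P_t(y\mid x)$ does not depend on $t$.*

Hence the worst expected generalization error has exactly the order $\min\{1,\sqrt{h\alpha}+\psi(h\Delta)\}$ if $\Delta=0$, and also if $h\ge\max\{4,\log(e/(h\Delta))\}$.

To compare forgetting rates, we run the system with each of them over a common period, and put
$$\mathrm{Risk}(\alpha)=\frac1T\sum_{t=1}^TR_t(w_t),\qquad \mathrm{Emp}(\alpha)=\frac1T\sum_{t=1}^T\hat R_t,\qquad \gamma(\alpha)=C\sqrt{h\alpha}+\frac1{\alpha T}.$$

**Theorem 3** *Under the assumptions of Theorem 1, let $\mathcal A$ be a finite set of rates satisfying $\alpha T\ge\log(3|\mathcal A|/\delta)$. With probability at least $1-\delta$, for all $\alpha\in\mathcal A$,*
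$$-\gamma(\alpha)-D\le\mathrm{Risk}(\alpha)-\mathrm{Emp}(\alpha)\le\gamma(\alpha)+C\psi(h\Delta).$$
*On this event, a rate $\hat\alpha$ that minimizes $\mathrm{Emp}+\gamma$ satisfies*
$$\mathrm{Risk}(\hat\alpha)\le\min_{\alpha\in\mathcal A}\{\mathrm{Risk}(\alpha)+2\gamma(\alpha)\}+C\psi(h\Delta)+D.$$

This is the criterion of [1], averaged over time. It needs no estimate of the drift. Its guarantee concerns the period on which it is computed.

## 4 Mathematical analysis

Besides standard inequalities, we use two facts about a class of VC dimension at most $h$. First, for any distribution of inputs and $0<\epsilon\le1$, the class has an $\epsilon$-net of size at most $(C/\epsilon)^h$, where distance is the probability of disagreement [14]. Second, by Dudley's entropy bound [15], for fixed inputs $x_s$, real numbers $c_s$ and independent random signs $\varepsilon_s$,
$$E\sup_w\sum_s\varepsilon_sc_sf(x_s,w)\le C\Big(h\sum_sc_s^2\Big)^{1/2}.\tag{4}$$

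For a finite class, "the minimizer" means the first minimizer in a fixed order. The main estimate says that, on average over time, the minimizer can overfit the newest sample only slightly.

**Proposition** *Let the class be finite and $0\le v\le1$. For $t=0,\dots,n-1$, let $F_t$ be the minimizer of*
$$H_t=O_t+\sum_{0\le s<t}k_{t,s}\ell_s+v\ell_t,$$
*where $O_t$ is any nonrandom function of $w$ and the constants $k_{t,s}$ lie in $[\max\{v,1/2\},1]$. Then*
$$\sum_{t=0}^{n-1}E\,(R_t-\ell_t)(F_t)\le C\{\sqrt{hn}+n\psi(h\Delta)\}.$$

We first deduce Theorems 1 and 3. The proposition is proved in Sections 4.2–4.4, and Theorem 2 in Section 4.5.

### 4.1 Proofs of Theorems 1 and 3

The first step is a variant of the "be the leader" argument [16]. Put
$$M_t=L_t(w_t),\qquad Y_t=\inf_w\beta L_{t-1}-\inf_w(\beta L_{t-1}+\ell_t-R_t).$$
Then $0\le M_t\le1/\alpha$ and $|Y_t|\le1$. Since $L_t=\beta L_{t-1}+\ell_t$,
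$$R_t(w_t)\le M_t-\inf_w(L_t-R_t)=M_t-\beta M_{t-1}+Y_t.\tag{5}$$
Summing with the weights $\alpha\beta^i$ gives
$$\bar R_t\le\hat R_t+\alpha\sum_{i\ge0}\beta^iY_{t-i}.\tag{6}$$
Let $\mathcal F_t$ be generated by the samples up to time $t$, and let $J_t=E[Y_t\mid\mathcal F_{t-1}]$. Jensen's inequality gives $J_t\ge0$.

We claim that, for every $s$ and every integer $1\le\tau\le1/\alpha$,
$$E\Big[\sum_{t=s+1}^{s+\tau}J_t\,\Big|\,\mathcal F_s\Big]\le B_\tau:=C\{\sqrt{h\tau}+\tau\psi(h\Delta)\}.\tag{7}$$
By bounded convergence along finite subclasses, it suffices to treat a finite class. Let $F_{t,v}$ be the minimizer of $\beta L_{t-1}+v(\ell_t-R_t)$. The minimum is piecewise linear in $v$, so
$$Y_t=\int_0^1(R_t-\ell_t)(F_{t,v})\,dv.$$
Fix $v<1$ and put $n=\lceil(1-v)\tau/2\rceil$. Cut the $\tau$ times into at most $2\tau/n$ intervals of length at most $n$. Within an interval all weights are at least $1-\alpha(n-1)\ge(1+v)/2$. Conditionally on the samples before the interval, the proposition applies, with those samples and $-vR_t$ included in $O_t$. The sum over the intervals is at most $C\{\sqrt{h\tau/(1-v)}+\tau\psi(h\Delta)\}$. Integration over $v$ proves (7).

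Next we use Khas'minskii's moment argument [17]. Let $X$ be the sum in (7). Bound $X^p$ by $p!\sum_{t_1\le\dots\le t_p}J_{t_1}\cdots J_{t_p}$ and apply (7) repeatedly to the last index. This is valid because $J_t$ is $\mathcal F_{t-1}$-measurable. We obtain $E[X^p\mid\mathcal F_s]\le p!B_\tau^p$, and hence
$$E[e^{\lambda X/(2B_\tau)}\mid\mathcal F_s]\le2^\lambda\qquad(0\le\lambda\le1).\tag{8}$$

To prove (2), put $u=\log(e/\delta)$. We may assume $\alpha u\le1$, and we take $\tau=\lfloor1/(\alpha u)\rfloor$. Let $X_j$ be the sum of $J_{t-i}$ over $j\tau\le i<(j+1)\tau$. Then
$$\sum_i\beta^iJ_{t-i}\le\sum_j\beta^{j\tau}X_j,\qquad \sum_j\beta^{j\tau}\le1+\frac1{\alpha\tau}.$$
By (8), successive conditioning and Markov's inequality, with probability at least $1-\delta/2$,
$$\alpha\sum_i\beta^iJ_{t-i}\le2\alpha B_\tau\Big(1+\frac1{\alpha\tau}+u\Big)\le\frac{6B_\tau}{\tau}.$$
Azuma's inequality gives $\alpha\sum_i\beta^i(Y_{t-i}-J_{t-i})\le\sqrt{2\alpha u}$ with the same probability. Since $1/\tau\le2\alpha u$, (6) yields (2). Integrating the tail gives the bound in expectation.

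For (3), evaluate $L_{s+1}$ at $w_s$ to get
$$M_{s+1}-\beta M_s\le\ell_{s+1}(w_s).\tag{9}$$
Thus $M_t-1\le M_{t+1}\le\sum_i\beta^i\ell_{t-i+1}(w_{t-i})$. The conditional mean of $\ell_{s+1}(w_s)$ is at most $R_s(w_s)+D$, so Azuma's inequality proves (3).

For Theorem 3, take $u=\log(3|\mathcal A|/\delta)\le\alpha T$ and $\tau=\lfloor1/\alpha\rfloor$. Summing (5) and (9) over $1\le t\le T$ gives
$$\mathrm{Risk}\le\mathrm{Emp}+\frac1{\alpha T}+\frac1T\sum_tY_t,\qquad \mathrm{Emp}\le\frac1{\alpha T}+\frac1T\sum_t\ell_{t+1}(w_t).$$
By (8), $\sum_tJ_t\le2B_\tau(\lceil T/\tau\rceil+u)\le6TB_\tau/\tau$ except with probability $e^{-u}$. Each of the two martingale remainders is at most $\sqrt{2Tu}\le T\sqrt{2\alpha}$ except with probability $e^{-u}$. A union bound over $\mathcal A$ finishes the proof. ∎

### 4.2 Exchanging the newest sample with older ones

We represent the $n$ distributions on one space. Let $q_s$ be the density of $\mu_s$ with respect to $\mu=\sum_{s=0}^{n-1}\mu_s$. Consider points $\xi=(x,r,r')$ with $r>0$ and $0<r'<1$, and let $\nu$ be the product of $\mu$ and Lebesgue measure. Put $\Xi_s=\{\xi:r<q_s(x)\}$. Then
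$$\nu(\Xi_s)=1,\qquad\nu(\Xi_s\setminus\Xi_{s-1})=\nu(\Xi_{s-1}\setminus\Xi_s)\le\Delta.\tag{10}$$
Let $\sigma_s(\xi)=1$ if $r'\le P_s(y=1\mid x)$, and $\sigma_s(\xi)=-1$ otherwise. Define
$$e_\xi(w)=2f(x,w)-1,\qquad \ell_s^\xi=\tfrac12(1-\sigma_s(\xi)e_\xi).$$
We may take $\ell_s=\ell_s^{\xi_s}$, where the $\xi_s$ are independent with laws $\nu|_{\Xi_s}$. As in [18], let $\xi_s'$ be independent copies, and put
$$d_s=\ell_s^{\xi_s'}-\ell_s^{\xi_s}.$$

Fix $t$ and write $F,H,k_s$ for $F_t,H_t,k_{t,s}$. The quantity to be bounded is $E\,d_t(F)$.

If $F'$ is the minimizer of $H+\lambda g$ with $\lambda\ge0$, then
$$g(F')\le g(F).\tag{11}$$
For $\lambda>0$ this follows by adding the two optimality inequalities, and for $\lambda=0$ we have $F'=F$. Swapping $\xi_s$ and $\xi_s'$ adds a nonnegative multiple of $d_s$ to $H$ and changes the sign of $d_s$. Therefore, for $s\le t$,
$$E[Z\,d_s(F)]\ge0\quad\text{if $Z\ge0$ is bounded and invariant under this swap.}\tag{12}$$

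Say that a time $s<t$ *matches* a triple $(a,b,c)\in\Xi_t^3$ if all three points lie in $\Xi_s$ and $\sigma_s=\sigma_t$ on them. Let $N_t(a,b,c)$ be the number of matching times. Let $G\subset\Xi_t^3$ be a set, invariant under permutations, on which $N_t\ge1$. Define
$$\theta_s=\frac{1_G\,1\{s\text{ matches}\}}{N_t},\qquad\rho_t=1-\nu^3(G),\qquad\kappa_t=\int_G\frac{d\nu^3}{N_t}.$$

**Lemma 1**
$$E\,d_t(F)\le2E\sum_{s<t}\theta_s(\xi_t,\xi_s,\xi_s')\,d_s(F)+4(\rho_t+\kappa_t).$$

*Proof.* Let $\Theta=\sum_{s<t}\theta_s(\xi_t,\xi_s,\xi_t')$. Given $(\xi_t,\xi_t')=(a,c)$, its terms are independent. Its conditional mean is $\int1_G(a,b,c)\,d\nu(b)\le1$, and its conditional variance is at most $\int(1_G/N_t)(a,b,c)\,d\nu(b)$. Hence $E(1-\Theta)^2\le\rho_t+\kappa_t$, and $\Pr[\Theta<1/2]\le4(\rho_t+\kappa_t)$. Applying (12) at time $t$ with $Z=2\Theta+1\{\Theta<1/2\}-1$ gives
$$E\,d_t(F)\le2E[\Theta\,d_t(F)]+4(\rho_t+\kappa_t).$$

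Now fix $s<t$ and the samples at all times other than $s,t$. Let $F_{ab}$ be the minimizer when $\xi_t=a$ and $\xi_s=b$. On the support of $\theta_s$ the losses at times $s$ and $t$ agree, so we omit their subscript. The $s$-th term of $E[\Theta\,d_t(F)]$ and the $s$-th term in the lemma are, respectively,
$$\int\theta_s\,(\ell^c-\ell^a)(F_{ab})\,d\nu^3\qquad\text{and}\qquad\int\theta_s\,(\ell^c-\ell^b)(F_{ab})\,d\nu^3.$$
By the symmetry of $\theta_s$, the second minus the first is
$$\frac12\int\theta_s\left[(\ell^a-\ell^b)(F_{ab})-(\ell^a-\ell^b)(F_{ba})\right]d\nu^3.$$
Exchanging $a$ and $b$ adds $(k_s-v)(\ell^a-\ell^b)$ to $H$. Since $k_s\ge v$, the integrand is nonnegative by (11). ∎

### 4.3 Using old samples with different labels

In this subsection $\xi_t$ is fixed. A *weight family* is a sequence $\phi=(\phi_s)_{s<t}$ of bounded nonnegative symmetric functions of $(\xi_s,\xi_s')$. Put
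$$\Omega(\phi)=E\sum_{s<t}\phi_sd_s(F),\qquad\|\phi\|_p^p=\sum_{s<t}E\phi_s^p.$$
Swapping each pair at random and applying (4), we get
$$\Omega(\phi)\le E\max_w\sum_s\phi_sd_s(w)\le C\sqrt h\,\|\phi\|_2.\tag{13}$$

Lemma 1 and (13) alone would leave a logarithmic factor even for $\Delta=0$, because they use only old samples whose labels agree with the present ones. The next lemma lets us use the others too.

**Lemma 2** *Let $\chi,\phi$ be weight families with $\chi_s\in\{0,1\}$. Suppose that*
$$\sum_sE[\chi_sQ(d_s)]\le\sum_sE[\phi_sQ(d_s)]\tag{14}$$
*for every nonrandom positive semidefinite quadratic form $Q$ on the functions of $w$. Then, with $\Gamma=e+(\|\chi\|_1+\|\phi\|_1)/h$,*
$$\Omega(\chi)\le C\sqrt h\,\|\phi\|_2+Ch\log\Gamma.$$

*Proof.* We replace $F$ by a Gibbs distribution on a net. For that distribution, overfitting is comparable to a quadratic form.

*Step 1: the net.* Let $\omega_s=\min\{1,\chi_s+\Gamma\phi_s\}$ and $A_s=1\{U_s\le\omega_s\}$, where the $U_s$ are new independent uniform variables on $(0,1)$. Call $s$ active if $A_s=1$. Then $\chi_s\le A_s$ and $E\sum_sA_s\le\Gamma^2h$.

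Take a $\Gamma^{-2}$-net for the normalized mean distribution of the active inputs. (If no time can be active, then $\Omega(\chi)=0$.) This gives a nonrandom map $\pi$ onto a set $\mathcal N$ of networks, with $\log|\mathcal N|\le Ch\log\Gamma$, such that
$$Z_w=\sum_sA_s1\{e_{\xi_s}(w)\ne e_{\xi_s}(\pi w)\}$$
has mean at most $h$ for every $w$. Let $Z=\max_wZ_w$, and define $Z'$ in the same way from the $\xi_s'$.

By Sauer's lemma, the vector of summands of $Z_w$ takes at most $\Pi=(e+e\sum_sA_s/h)^{2h}$ values as $w$ varies. Each has squared length at most $Z$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and the Cauchy–Schwarz and Jensen inequalities give
$$EZ\le h+2E\sqrt{2Z\log\Pi}\le h+C\sqrt{EZ\cdot h\log\Gamma}.$$
Hence $EZ'=EZ\le Ch\log\Gamma$.

*Step 2: the Gibbs distribution.* Put $S=\sum_s\chi_sd_s$ and $H_A=\sum_sA_sk_s\ell_s$. For $w\in\mathcal N$ define
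$$H'(w)=H_A(w)+\min_{w':\,\pi w'=w}(H-H_A)(w').$$
We have $H'(\pi F)\le H(F)+Z$ and $\min H'\ge H(F)-Z$. Also $S(F)\le S(\pi F)+Z+Z'$.

Let $\langle\cdot\rangle$ be the mean under the distribution on $\mathcal N$ proportional to $\exp(S-H')$. Its entropy is at most $\log|\mathcal N|$, so $\langle S-H'\rangle\ge\max(S-H')-\log|\mathcal N|$. Combining these inequalities gives $S(F)\le\langle S\rangle+3Z+Z'+\log|\mathcal N|$. Therefore
$$\Omega(\chi)\le E\langle S\rangle+Ch\log\Gamma.\tag{15}$$

*Step 3: the quadratic form.* For a nonrandom function $g$ of $w$, let $Q(g)=E[\langle g^2\rangle-\langle g\rangle^2]$. This is a nonrandom positive semidefinite form. Let $T_s\ge0$ be a bounded function of $(\xi_s,\xi_s',U_s)$ that is symmetric in the first two arguments and vanishes when $A_s=0$. We claim that
$$C^{-1}E[T_sQ(d_s)]\le E[T_s\langle d_s\rangle]\le C\,E[T_sQ(d_s)].\tag{16}$$

When $s$ is active, swapping $\xi_s$ and $\xi_s'$ changes $S-H'$ by $-(k_s+2\chi_s)d_s$. Let $\mathrm{Var}_\lambda$ be the variance under the distribution proportional to $\exp(S-H'-\lambda d_s)$. The mean of $d_s$ under that distribution has derivative $-\mathrm{Var}_\lambda(d_s)$ in $\lambda$. Thus
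$$2E[T_s\langle d_s\rangle]=E\Big[T_s\int_0^{k_s+2\chi_s}\mathrm{Var}_\lambda(d_s)\,d\lambda\Big].$$
The upper limit lies in $[1/2,3]$.

Now replace $(\xi_s,\xi_s',U_s)$ by an independent copy in $S-H'$. This changes $S-H'$ by at most $3$ at each point. The resulting Gibbs distribution has the original law and is independent of $(T_s,d_s)$. Its probabilities are within a factor $e^{12}$ of those defining $\mathrm{Var}_\lambda$. The same then holds for the variances of $d_s$, since a variance is the minimum mean squared distance from a constant. This proves (16).

*Step 4: comparison.* Put $T_s=A_s\phi_s/\omega_s$, with $0/0=0$. Use (16) for $\chi_s$, then (14), then (16) for $T_s$:
$$E\langle S\rangle\le C\sum_sE[\phi_sQ(d_s)]=C\sum_sE[T_sQ(d_s)]\le C\,E\max_w\sum_sT_sd_s(w).$$
As in (13), the last expression is at most $C(h\sum_sET_s^2)^{1/2}$. Since $\phi_s^2/\omega_s\le\phi_s^2+\phi_s/\Gamma$, we have $\sum_sET_s^2\le\|\phi\|_2^2+h$. With (15), this proves the lemma. ∎

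### 4.4 Proof of the proposition

We may assume $h\le n$ and $h\Delta\le1$. Define the *core* $\Xi_*$ to be $\bigcap_s\Xi_s$ if $n\Delta\le1/2$, and empty otherwise. By (10), a nonempty core has measure in $[1/2,1]$. In both cases
$$\nu^3\Big(\bigcup_t\Xi_t^3\Big)\le1+3n\Delta,\qquad\nu^3(\Xi_*^3)\ge1-3n\Delta.$$
A triple has eight possible labelings, and $N_t$ counts the earlier occurrences of its present labeling. So, for each $j$, there are at most eight times $t$ at which the triple lies in $\Xi_t^3$ and has $N_t=j$. Consequently
$$\sum_t\nu^3(\Xi_*^3\cap\{N_t=j\})\le8,\qquad\sum_t\nu^3((\Xi_t^3\setminus\Xi_*^3)\cap\{N_t=j\})\le48n\Delta.\tag{17}$$

In Lemma 1, let $G$ consist of the core triples with $N_t\ge K_1=\lceil\sqrt{hn}\rceil$ and the other triples with $N_t\ge K_2=\lceil\sqrt{h/\Delta}\rceil$. If $\Delta=0$, the latter kind has measure zero and is ignored. By (17),
$$\sum_t(\rho_t+\kappa_t)\le8K_1+48n\Delta K_2+\frac n{K_1}+\frac n{K_2}\le C(\sqrt{hn}+n\sqrt{h\Delta}).$$
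We split the remaining term of Lemma 1 according to the kind of triple.

**Triples outside the core.** Let $\kappa_t'$ be their part of $\kappa_t$. By (13) and Jensen's inequality, they contribute at most $C\sqrt{h\kappa_t'}$ at time $t$. Treating $N_t>1/\Delta$ separately and using (17), we find
$$\sum_t\kappa_t'\le n\Delta+48n\Delta\sum_{K_2\le j\le1/\Delta}\frac1j\le Cn\Delta\log\frac e{h\Delta}.$$
By Cauchy–Schwarz, their total contribution is at most $Cn\psi(h\Delta)$.

**Core triples.** Fix $t$ and $\xi_t=a\in\Xi_*$. For $K\in\{K_1,2K_1,4K_1,\dots\}$ with $K\le t$, let
$$B=\{(b,c)\in\Xi_*^2:K\le N_t(a,b,c)<2K\},\qquad m=\nu^2(B).$$
Let $\chi_s^K(b,c)$ indicate that $(b,c)\in B$ and that $s$ matches $(a,b,c)$. By (12), the contribution of the core triples is at most $\sum_K\Omega(\chi^K)/K$. We construct a family $\phi$ for Lemma 2. All integrals below are over the core.

Call $\sigma_s(b)\sigma_s(c)$ the *parity* of $(b,c)$ at time $s$. For any form $Q$,
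$$Q(\ell_s^c-\ell_s^b)=\tfrac14Q(e_b-\sigma_s(b)\sigma_s(c)e_c),$$
which depends on $s$ only through the parity. Among the times $s<t$, the *common* parity occurs $n_+(b,c)\ge t/2$ times, and the *rare* parity occurs $n_-(b,c)=t-n_+(b,c)$ times. In a tie, the parity at time $t$ is called common. Let $Q_+(b,c)$ and $Q_-(b,c)$ be the corresponding values of the form. Then
$$Q_++Q_-=\tfrac12\{Q(e_b)+Q(e_c)\},\qquad Q(e_b)\le8Q_+(b,c)+2Q(e_c).\tag{18}$$

Put $V_t=\iint n_-$ for $0\le t\le n$. Then $V_n\le n$, and $V_{t+1}-V_t$ is the measure of the pairs whose parity at time $t$ is rare. Let $B_-$ be the set of such pairs in $B$, and let $m_-=\nu^2(B_-)$. On $B_-$ we have $n_-\ge K$, because every matching time has the present parity. In particular $V_t>0$ if $m_->0$. If $m_-=0$, terms containing $m_-$ are omitted below.

Define
$$g(b)=\int1_{B_-}(b,c)\,d\nu(c)\le1,\qquad\bar n(b)=\int n_-(b,c)\,d\nu(c)\le t,$$
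and let $\bar Q$ be the average of $Q(e_c)$ over the core. Averaging (18) gives
$$\iint_{B_-}Q_-\le\int g(b)Q(e_b)\le16\iint g(b)Q_++2m_-\bar Q,$$
$$V_t\bar Q\le16\iint\bar n(b)Q_++2\int\bar n(b)Q(e_b)=16\iint\bar n(b)Q_++2\iint n_-(Q_++Q_-).$$
It follows that
$$\sum_sE[\chi_s^KQ(d_s)]\le2K\Big(\iint_BQ_++\iint_{B_-}Q_-\Big)\le\iint(p_+Q_++p_-Q_-),$$
where
$$p_-=\frac{8Km_-n_-}{V_t},\qquad p_+=p_-+2K1_B+16K\{g(b)+g(c)\}+\frac{32Km_-}{V_t}\{\bar n(b)+\bar n(c)\}.$$

On $\Xi_*^2$, set $\phi_s=p_+/n_+$ or $p_-/n_-$ according as the parity at time $s$ is common or rare. Elsewhere set $\phi_s=0$. Then (14) holds. Using $\int g=m_-\le m$, $\int\bar n=V_t$ and $n_+\ge\max\{t/2,n_-\}$, we get
$$\|\chi^K\|_1+\|\phi\|_1\le CKm,\qquad\|\phi\|_2^2=\iint\Big(\frac{p_+^2}{n_+}+\frac{p_-^2}{n_-}\Big)\le CK^2\Big(\frac mt+\frac{m_-^2}{V_t}\Big).$$
Lemma 2 now yields
$$\frac{\Omega(\chi^K)}K\le C\left\{\sqrt{\frac{hm}t}+m_-\sqrt{\frac h{V_t}}+\frac hK\log\Big(e+\frac{Km}h\Big)\right\}.\tag{19}$$

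It remains to average over $a=\xi_t$, with $m=0$ outside the core, and to sum over $t$ and $K$. By (17), $\sum_tEm\le8K$ for each $K$.

- By Cauchy–Schwarz, the first term of (19), summed over $K\le t<n$, is at most $\sqrt{8hK\log(en/K)}$. The sum over the geometric sequence of $K\le n$ is at most $C\sqrt{hn}$.
- For fixed $t$ and $a$, the sets $B_-$ for different $K$ are disjoint. So $\sum_Km_-\le\min\{V_t,V_{t+1}-V_t\}$, which implies $\sum_Km_-/\sqrt{V_t}\le3(\sqrt{V_{t+1}}-\sqrt{V_t})$. The second term therefore sums to at most $3\sqrt{hn}$.
- By Jensen's inequality, the third term summed over $t$ is at most $(nh/K)\log(e+8K^2/(nh))$. For $K=2^jK_1$ this is at most $C\sqrt{hn}\,(j+1)2^{-j}$, which is summable in $j$.

Thus the core contributes at most $C\sqrt{hn}$, and the proposition follows. ∎

### 4.5 Proof of Theorem 2

We use the following fact. If $X$ is a sum of independent symmetric variables in $[-1,1]$ with total variance at most $V$, then $EX^4\le3V^2+V$. For a set $B$ of inputs, write
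$$X(B)=\sum_{s\le t}\beta^{t-s}(2y_s-1)1\{x_s\in B\}.$$

**(a)** Let the input be uniform on $h$ shattered points, and let the label be a fair coin. Then $\bar R_t=1/2$ and $\hat R_t=1/2-(\alpha/2)\sum_x|X(\{x\})|$. Each $X(\{x\})$ has variance $V=1/(h\alpha(2-\alpha))$. Hölder's inequality gives
$$E|X(\{x\})|\ge V/\sqrt{3V+1}\ge\tfrac12\min\{V,\sqrt V\},$$
which proves (a).

**(b)** The construction makes the system fit noise at many ages simultaneously and pay for each fit.

Fix a large even integer $r$ and a small $\eta>0$ with $64r^{-1/4}+24\eta\le1/1200$. Put $z=h\Delta$. By decreasing $\Delta$ and adjusting $c_0$, we may assume that $z$ is below a small absolute constant. By (a), we may also assume $\sqrt{h\alpha}\le\psi(z)$. Set
$$\Lambda=\min\{\lfloor h/4\rfloor,\lfloor\tfrac14\log_r(1/z)\rfloor\},\qquad q=\Big\lfloor\frac h{4\Lambda}\Big\rfloor,\qquad n=\lceil1/\Delta\rceil,\qquad p=\frac1{2nq},$$
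and $l_j=r^j\lceil p^{-1/2}\rceil$ for $1\le j\le\Lambda$. Then $l_\Lambda\le2z^{1/4}/\Delta$. For small $z$ it follows that $5l_\Lambda\le n$ and $\alpha l_\Lambda\le1/2$.

*The environment.* The input space consists of $q$ *noise lines* indexed by $i$, of $q\Lambda$ *marker lines* indexed by $(i,j)$, and of one extra point. Each line is a copy of $\mathbb Z$. At time $t$:

- each position in $(t-n,t]$ on each noise line has mass $p$;
- marker line $(i,j)$ has mass $\eta\sqrt p$, spread uniformly over $(t,t+l_j]$;
- the extra point has the remaining mass.

The noise lines have total mass $1/2$, and the marker lines have total mass at most $\eta\sqrt{\Lambda z}\le1/2$. The drift is $qp+q\eta\sqrt p\sum_j1/l_j\le2qp\le\Delta$. Labels are fair coins on the noise lines and $0$ elsewhere.

*The class.* A block of level $j$ is an interval $(s,s+l_j]$ with $s\in l_j\mathbb Z$. A network chooses $s_{ij}\in l_j\mathbb Z\cup\{\pm\infty\}$ for each $(i,j)$. This selects the block $(s_{ij},s_{ij}+l_j]$ on noise line $i$, or no block if $s_{ij}$ is infinite. The network outputs:

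- on a noise line, the number of selected blocks containing the input, modulo $2$;
- on marker line $(i,j)$, the value $1$ exactly at the positions greater than $s_{ij}$;
- at the extra point, $0$.

If the lines are placed end to end, every network is the indicator of a union of at most $2q\Lambda$ intervals. So the VC dimension is at most $4q\Lambda\le h$. The class is compact under pointwise convergence, so minimizers exist.

The network with all $s_{ij}=+\infty$ always has risk $1/4$. Therefore $E\hat R_t\le1/4$, whereas
$$R_t(w)\ge\tfrac14+\eta\sqrt p\,\#\{(i,j):s_{ij}\le t\}.$$
We show that, for each $t,i,j$, with probability at least $1/1200$ every minimizer of $L_t$ has $s_{ij}\le t$. This gives
$$E(\bar R_t-\hat R_t)\ge\frac{\eta q\Lambda\sqrt p}{1200}\ge\frac\eta{1200}\sqrt{\frac{\Lambda z}{32}},$$
which proves (b), because $\Lambda$ has the order $\min\{h,\log(e/z)\}$.

*A profitable block.* Write $l=l_j$ and $K=pl^2\ge r^{2j}$. Choose $s_0\in2l\mathbb Z$ with $t-5l\le s_0\le t-3l$. On noise line $i$, put $B_1=(s_0,s_0+l]$ and $B_2=(s_0+l,s_0+2l]$. Since $r$ is even, their union lies in one block of each higher level.

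During the last $l$ steps, the weights are at least $1/2$, and each of $B_1,B_2$ receives a binomial number of samples with mean $K$. By Chebyshev's inequality, both numbers are at least $K/2$ with probability at least $31/32$. Given such inputs, $X(B_1)$ and $X(B_2)$ are independent Rademacher sums with variance at least $K/8$. The Paley–Zygmund inequality gives
$$\Pr\left[X(B_1)\ge\sqrt K/4,\ X(B_2)\le-\sqrt K/4\right]\ge\frac{31}{32}\cdot\frac1{24^2}\ge\frac1{600}.\tag{20}$$

Let $S$ be the sum, over the levels below $j$, of the largest $|X(B)|$ among the blocks $B\subset B_1\cup B_2$ of that level. At level $j-k$ there are $2r^k$ such blocks. They receive samples only in the last $5l$ steps, so each $X(B)$ has variance at most $5Kr^{-k}$, and this bound exceeds $1$. Bounding the fourth power of a maximum by the sum of fourth powers gives
$$ES\le\sum_{k\ge1}4\sqrt K\,r^{-k/4}\le8\sqrt K\,r^{-1/4}.$$
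Let $U$ count the samples up to time $t$ on marker line $(i,j)$ at positions greater than $s_0$. These arrive only in the last $6l$ steps, so $EU\le6\eta\sqrt K$. By Markov's inequality, $2S+U\ge\sqrt K/4$ has probability at most $1/1200$. Hence, with probability at least $1/1200$, the event in (20) holds and $2S+U<\sqrt K/4$.

On this event, take any network with $s_{ij}>t$. Its block of level $j$ on line $i$ contains no sample. Any two blocks are nested or disjoint, so on $B_1\cup B_2$ we can write
$$1-2f=\varsigma+\sum_B(\pm2)1_B.$$
Here $\varsigma=\pm1$ is constant, and the sum is over the selected blocks of lower levels on line $i$.

Change $s_{ij}$ so as to select $B_1$ if $\varsigma=1$, and $B_2$ if $\varsigma=-1$. Flipping the output at $x_s$ lowers $\ell_s$ by $(2y_s-1)(1-2f(x_s))$. The weighted loss on the noise line therefore falls by at least $\sqrt K/4-2S$, while that on the marker line rises by at most $U$. So the network was not a minimizer. ∎

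## 5 Concluding remarks and future works

For independent samples, the weighted empirical risk already contains the cost of a changing labeling rule, in the sense of the running risk. Only the movement of the inputs adds to the upper bound, and that addition does not grow as the memory becomes longer.

The exponential form of the weights enters through the telescoping of (5). A sliding window has no such identity, and rules that follow the best predictor on a window are known to suffer constant regret per step on some sequences [19].

Several questions remain. When $h$ is much smaller than $\log(1/(h\Delta))$, our upper and lower bounds on the input drift term differ by a factor of order $\sqrt{\log(1/(h\Delta))/h}$. The confidence term in (2) multiplies $h$, whereas in the stationary bound of [1] it is added to $h$. We have not obtained an analogue of the faster bound of [1] for small empirical risk. Finally, Lemma 1 uses independence, so environments that react to the samples require a different argument.

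## References

[1] S. Akaho: VC dimension theory for a learning system with forgetting. *Proc. IJCNN*, 1993.

[2] P.L. Bartlett: Learning with a slowly changing distribution. *Proc. COLT*, 1992.

[3] D.P. Helmbold and P.M. Long: Tracking drifting concepts by minimizing disagreements. *Machine Learning*, Vol. 14, 1994.

[4] P.M. Long: The complexity of learning according to two models of a drifting environment. *Machine Learning*, Vol. 37, 1999.

[5] M. Mohri and A. Muñoz Medina: New analysis and algorithm for learning with drifting distributions. *Proc. ALT*, 2012.

[6] A. Mazzetto and E. Upfal: An adaptive algorithm for learning with unknown distribution drift. *Proc. NeurIPS*, 2023.

[7] T. Brock and T. Nagler: Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.

[8] T. Brock and T. Nagler: Beyond discrepancy: oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.

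[9] A. Lazaric and R. Munos: Learning with stochastic inputs and adversarial outputs. *J. Comput. Syst. Sci.*, Vol. 78, 2012.

[10] C. Wu, A. Grama and W. Szpankowski: Online learning in dynamically changing environments. *Proc. COLT*, 2023.

[11] C. Wu, J. Sima and W. Szpankowski: Oracle-efficient hybrid online learning with unknown distribution. *Proc. COLT*, 2024.

[12] G. Buzaglo and E. Hazan: Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

[13] A. Block, A. Rakhlin and A. Shetty: On the performance of empirical risk minimization with smoothed data. *Proc. COLT*, 2024.

[14] D. Haussler: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, Vol. 69, 1995.

[15] R.M. Dudley: *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[16] A. Kalai and S. Vempala: Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, Vol. 71, 2005.

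[17] R.Z. Khas'minskii: On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Prob. Appl.*, Vol. 4, 1959.

[18] V.N. Vapnik and A.Ya. Chervonenkis: On the uniform convergence of relative frequencies of events to their probabilities. *Theory Prob. Appl.*, Vol. 16, 1971.

[19] J. Schneider and K. Vodrahalli: Online learning with bounded recall. *Proc. ICML*, 2024.
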